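# An Exact Series Condition for the Convergence of Probabilistic Trust Region with Unbounded Model Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two series are known to govern trust-region methods. Powell's series limits the growth of the model Hessians when gradients are exact, and the series of Huang and Zhang limits the occurrence of inaccurate models when the Hessians are bounded. We show that a standard derivative-free trust-region method can fail although both series diverge, and we find the condition that replaces them. Suppose that each model gradient is accurate at the current iterate with conditional probability at least $p$, and that the Hessian norms are bounded by a deterministic nondecreasing sequence $\{b_k\}$. Then the gradients vanish along a subsequence almost surely, for all admissible objectives and models, if and only if $p$ reaches the known threshold $p_0$ and an explicit series diverges. For $p_0<p<1-p_0$, this series is $\sum_k b_k^{-q}$ with an exponent $q\in(1,3)$. Its partial sums give matching upper and lower worst-case rates in probability. We also show that a change to the radius expansion test makes Powell's condition sufficient for every $p>p_0$.

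**Keywords:** Derivative-free optimization, Trust region, Probabilistic models, Unbounded Hessians, Convergence analysis

## 1 Introduction

We study trust-region methods for the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ is bounded below and has a Lipschitz continuous gradient. Iteration $k$ of such a method works with a quadratic model that has gradient $g_k$ and Hessian $B_k$. In the version considered here, the radius is then multiplied by either $\gamma>1$ or $\theta\in(0,1)$. By convergence we always mean $\liminf_k\|\nabla f(x_k)\|=0$.

The models may be imperfect in two ways. First, the Hessians may be unbounded, a possibility that has to be allowed for when they are generated by updating formulae. If the gradients are exact and $\|B_k\|\le b_k$ for a nondecreasing sequence $\{b_k\}$, then the classical method converges under the condition

$$\sum_{k=0}^\infty \frac1{b_k}=\infty, \tag{1.1}$$

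which goes back to Powell [10]; see also [12] and [3, Section 8.4]. Second, some models may be inaccurate, as happens when they are built from random samples [1, 5]. Let $y_k\in\{0,1\}$ indicate whether model $k$ is accurate. For bounded Hessians, Huang and Zhang [6] prove convergence under the condition

$$H=\sum_{k=0}^\infty\prod_{i=0}^{k-1}\gamma^{y_i}\theta^{1-y_i}=\infty. \tag{1.2}$$

Condition (1.2) holds almost surely if every model is accurate with conditional probability at least $p\ge p_0$, where

$$p_0=\frac{\log\theta}{\log(\theta/\gamma)}.$$

What happens when both imperfections are present? Is it enough that both series diverge?

It is not, and we determine the exact condition for random models. We call a model accurate if its gradient error at the current iterate is at most a fixed multiple of the radius. A second threshold $p_*=1-p_0$ then appears. For $p>p_0$, almost sure convergence is guaranteed for all admissible objectives and models precisely when the following series diverges.

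| Range of $p$ | Series |
|---|---|
| $p>p_*$ | $\sum_k 1/b_k$ |
| $p=p_*$ | $\sum_k 1/[b_k(1+\log b_k)]$ |
| $p<p_*$ | $\sum_k 1/b_k^{\,q}$ |

Here $b_k\ge1$, and

$$q=\frac{3r+2}{r+2},\qquad\text{where } r>0 \text{ solves }\quad p\,\theta^{-r}+(1-p)\gamma^{-r}=1. \tag{1.3}$$

At $p=p_0$, the quantity $b_k\sqrt{k+1}$ must be added to each denominator. For $p<p_0$, no bound $\{b_k\}$ guarantees convergence.

For example, let $\gamma=4$, $\theta=1/2$, and $p=3/7$. Then $p>p_0=1/3$, so the terms of $H$ grow exponentially. Nevertheless, the exact condition is $\sum_k b_k^{-5/3}=\infty$, which excludes the linear growth permitted by (1.1).

When the series diverges, its partial sums $\Sigma_N$ also determine the rate. At any fixed confidence level, the smallest gradient norm after $N$ iterations is of order $\Sigma_N^{-1/2}$ in the worst case. The closest earlier rates either assume exact gradients and allow unbounded Hessians, as in Leconte and Orban [9] and Diouane, Habiboullah, and Orban [4], or allow random models and assume bounded Hessians and $p>p_0$, as in Gratton et al. [5].

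Section 2 introduces the algorithm and the series. Section 3 proves sufficiency and the upper bound, and Section 4 proves necessity and the lower bound. Section 5 analyzes a modified expansion test, for which a single pathwise series generalizes both (1.1) and (1.2). Section 6 discusses earlier results and open questions, and Section 7 concludes.

## 2 Trust region with random models and growing Hessians

We use the method studied in [6, Algorithm 3.1].

**Algorithm 2.1** (Derivative-free trust region). Choose $x_0\in\mathbb R^n$, $\delta_0>0$, $\eta_1,\theta\in(0,1)$, $\eta_2>0$, $\gamma>1$, and $\kappa_c\in(0,1]$. Iteration $k\ge0$ consists of the following steps.

1. Generate a model $m_k(s)=f(x_k)+g_k^{\mathsf T}s+\frac12s^{\mathsf T}B_ks$ with $B_k$ symmetric, and a step $s_k$ with $\|s_k\|\le\delta_k$ and
$$m_k(0)-m_k(s_k)\ge\frac{\kappa_c}{2}\|g_k\|\min\{\|g_k\|/\|B_k\|,\ \delta_k\}. \tag{2.1}$$
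2. Let $\varrho_k=[f(x_k)-f(x_k+s_k)]/[m_k(0)-m_k(s_k)]$.
3. Take $x_{k+1}=x_k+s_k$ if $\varrho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.
4. Take $\delta_{k+1}=\gamma\delta_k$ if $\varrho_k\ge\eta_1$ and $\|g_k\|\ge\eta_2\delta_k$, and $\delta_{k+1}=\theta\delta_k$ otherwise.

The minimum in (2.1) is $\delta_k$ if $B_k=0$, and we put $\varrho_k=0$ if its denominator vanishes. We write $E_k$ for the indicator that iteration $k$ expands the radius, and $D_k=f(x_k)-f(x_{k+1})\ge0$ for the decrease.

### 2.1 Basic definitions, assumptions, and existing results

Let $\{\mathcal F_k\}_{k\ge-1}$ be a filtration such that $\mathcal F_{-1}$ is trivial and $g_k$, $B_k$, and $s_k$ are $\mathcal F_k$-measurable. Then $x_k$ and $\delta_k$ are $\mathcal F_{k-1}$-measurable. We use the same symbols for random elements and their realizations. Fix $\kappa>0$ and define

$$y_k=\mathbb 1\big(\|g_k-\nabla f(x_k)\|\le\kappa\delta_k\big). \tag{2.2}$$

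**Assumption 2.1.** *The function $f$ is bounded below and differentiable, and $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.*

**Assumption 2.2.** *We have $\|B_k\|\le b_k$ for all $k$, where $1\le b_0\le b_1\le\cdots$ is a deterministic sequence.*

**Assumption 2.3.** *For some $p\in(0,1]$, we have $\mathbb P(y_k=1\mid\mathcal F_{k-1})\ge p$ for all $k$.*

**Remark 2.1.** Gradient conditions of the type (2.2) are used, for example, in [2]. The fully linear models of [1, 6] satisfy (2.2) with $\kappa=\kappa_{\rm eg}$, so our convergence results cover them. However, full linearity bounds the gradient error on the whole trust region, which forces $\|B_k\|\le L+2\kappa_{\rm eg}$. The weaker notion (2.2) is therefore needed if Powell's setting is to be included as the case $p=1$.

It is convenient to have accuracy with probability exactly $p$. Adjoin independent variables $U_k$, uniform on $[0,1]$ and independent of the algorithm, and set

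$$Y_k=y_k\,\mathbb 1\big(U_k\le p/\mathbb P(y_k=1\mid\mathcal F_{k-1})\big).$$

After adding $U_0,\dots,U_k$ to $\mathcal F_k$, we have

$$Y_k\le y_k,\qquad \mathbb P(Y_k=1\mid\mathcal F_{k-1})=p. \tag{2.3}$$

The next lemma collects standard estimates (cf. [3, 5]). We include the proof because the dependence on the Hessian matters. Let

$$\sigma=\min\left\{\frac1{2\eta_2},\ \frac{\kappa_c(1-\eta_1)}{4\kappa+2L+2}\right\}.$$

**Lemma 2.1.** *Let Assumption 2.1 hold, let $\|\nabla f(x_k)\|\ge\varepsilon>0$, and let $\beta\ge\max\{1,\|B_k\|\}$. There is a constant $c_0>0$, depending only on $\eta_1,\eta_2,\kappa_c,\kappa$, for which the following hold.*

*(a) If $y_k=1$ and $\beta\delta_k\le\sigma\varepsilon$, then $\varrho_k\ge\eta_1$ and $\|g_k\|\ge\eta_2\beta\delta_k$. In particular, $E_k=1$.*

*(b) If $E_k=1$, then $D_k\ge c_0\delta_k^2/\beta$.*

*(c) If $E_k=y_k=1$, then $D_k\ge c_0\varepsilon\min\{\varepsilon/\beta,\delta_k\}$.*

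**Proof.** In (a), we have $\|g_k\|\ge\varepsilon-\kappa\delta_k\ge\varepsilon/2\ge\max\{1,\eta_2\}\beta\delta_k$. By (2.1), the predicted decrease is at least $\kappa_c\varepsilon\delta_k/4$. Moreover,

$$|f(x_k+s_k)-m_k(s_k)|\le\tfrac12(2\kappa+L+1)\beta\delta_k^2.$$

Hence $|\varrho_k-1|\le1-\eta_1$, which proves (a).

If $E_k=1$, then $D_k\ge\frac12\eta_1\kappa_c\|g_k\|\min\{\|g_k\|/\beta,\delta_k\}$. Part (b) follows from $\|g_k\|\ge\eta_2\delta_k$. Part (c) follows from $\varepsilon\le\|g_k\|+\kappa\delta_k\le(1+\kappa/\eta_2)\|g_k\|$. □

### 2.2 The series

Put $\lambda=\log\gamma$, $\mu=-\log\theta$, and $d=\lambda+\mu$, so that $p_0=\mu/d$ and $p_*=\lambda/d$. The logarithm of the radius changes at iteration $k$ by

$$\Delta_k=dE_k-\mu\in\{\lambda,-\mu\}.$$

We compare this increment with

$$\xi_k=dY_k-\mu\qquad\text{and}\qquad\zeta_k=\lambda-dY_k.$$

The first corresponds to expanding exactly when $Y_k=1$, and the second to expanding exactly when $Y_k=0$. Their means explain the two thresholds:

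$$\mathbb E\xi_k=d(p-p_0),\qquad\mathbb E\zeta_k=d(p_*-p).$$

If $p<p_*$, then strict convexity shows that $\mathbb Ee^{-r\zeta_k}=1$ has a unique positive root $r$. This is the root in (1.3).

**Definition 2.1.** For $p\ge p_0$, let

$$\Lambda_k=\begin{cases}1,&p>p_*,\\ 1+\log b_k,&p=p_*,\\ b_k^{2r/(r+2)},&p<p_*,\end{cases}
\qquad
w_k=\begin{cases}\Lambda_k,&p>p_0,\\ \Lambda_k+\sqrt{k+1},&p=p_0,\end{cases}$$

and define

$$\Sigma_N=\sum_{k=0}^N\frac1{b_kw_k}\quad(0\le N\le\infty),\qquad W_K=\sum_{k=0}^K\frac1{w_k}.$$

The sequence $\{w_k\}$ is nondecreasing and at least one. We pass from $W_K$ to $\Sigma_N$ by summation by parts. Given a finite $N$, set $\omega_K=1/b_K-1/b_{K+1}\ge0$ for $K<N$ and $\omega_N=1/b_N$. For any numbers $a_k$,

$$\sum_{K=0}^N\omega_K\sum_{k=0}^Ka_k=\sum_{k=0}^N\frac{a_k}{b_k},\qquad\sum_{K=0}^N\omega_K\le1,\qquad\sum_{K=0}^N\omega_K\log b_K\le1. \tag{2.4}$$

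The last inequality follows from the first identity and $b_k^{-1}\log(b_k/b_{k-1})\le\int_{b_{k-1}}^{b_k}t^{-2}\,dt$, with $b_{-1}=1$.

Below, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $p$ and the parameters $\delta_0,\eta_1,\eta_2,\theta,\gamma,\kappa_c$, and, in Sections 3 and 5, on $\kappa$, $L$, and an upper bound for $f(x_0)-\inf f$. In particular, they do not depend on $\varepsilon$ or $\{b_k\}$.

In each of Sections 3–5, $z_k$ denotes the logarithm of a suitably scaled radius, and

$$I_k^-=\mathbb 1(z_k\le-d),\qquad I_k^0=\mathbb 1(-d<z_k\le0),\qquad I_k^+=\mathbb 1(z_k>0).$$

We write $t_+=\max\{t,0\}$.

## 3 Convergence analysis based on the series

Throughout this section, Assumptions 2.1–2.3 hold with $p\ge p_0$. Fix $\varepsilon\in(0,1]$ and let

$$z_k=\log\frac{b_k\delta_k}{\sigma\varepsilon},\qquad j_k=\log\frac{b_{k+1}}{b_k}\ge0,$$

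so that $z_{k+1}=z_k+\Delta_k+j_k$. We assign to iteration $k$ the price

$$\pi_k=E_k\min\big\{1,\ \max\{Y_ke^{z_k},\ e^{2z_k}/b_k^2\}\big\}.$$

Whenever $\|\nabla f(x_k)\|\ge\varepsilon$, Lemma 2.1 gives

$$E_k\ge Y_k\ \text{ if } z_k\le0,\qquad\text{and}\qquad \frac{\pi_k}{b_k}\le\frac{D_k}{c_0\sigma^2\varepsilon^2}. \tag{3.1}$$

We will show that a long run with large gradients is unlikely to have a small total price. We start with a drift lemma.

**Lemma 3.1.** *Let $\tau\le K$ be a random index with $\{k<\tau\}\in\mathcal F_{k-1}$. Let $V_k\ge0$ and $I_k\in\{0,1\}$ be bounded and $\mathcal F_{k-1}$-measurable, and let $J_k\ge0$ be bounded. Let $\{X_k\}$ be either $\{-\xi_k\}$ or $\{\zeta_k\}$, and assume $\mathbb EX_0\le0$. Suppose that, for $k<\tau$,*

$$V_k+I_kX_k\ge0\qquad\text{and}\qquad V_{k+1}\le V_k+I_kX_k+J_k.$$

*Put $M'=V_0+\mathbb E\sum_{k<\tau}J_k$.*

*(a) We have $|\mathbb EX_0|\,\mathbb E\sum_{k<\tau}I_k\le M'$, and $\mathbb P(\max_{k\le\tau}V_k>t)\le M'/t$ for every $t>0$.*

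*(b) If $\mathbb EX_0=0$ and $1\le t_0\le t_1\le\cdots$ are deterministic, then*

$$\mathbb E\sum_{k<\tau}\frac{I_k\mathbb 1(V_k\le t_k)}{t_k}\le C(M'+t_K-t_0).$$

**Proof.** Summing the recursion up to $\tau$ and taking expectations gives the first claim in (a). For the second, do the same up to the minimum of $\tau$ and the first index at which $V_k>t$.

For (b), let $h_t(v)=t-(t-v)_+^2/t$ for $v\ge0$. As a function of $v$, it is concave, nondecreasing, and $2$-Lipschitz, with $h_t(0)=0$. It is also $1$-Lipschitz in $t$. Therefore,

$$h_{t_{k+1}+d}(V_{k+1})\le h_{t_k+d}(V_k+I_kX_k)+2J_k+t_{k+1}-t_k.$$

Since $|X_k|\le d$ and $h_{t_k+d}$ is concave, and quadratic on $[0,t_k+d]$, the conditional mean of the first term on the right is at most

$$h_{t_k+d}(V_k)-I_k\mathbb 1(V_k\le t_k)\frac{\mathbb EX_0^2}{t_k+d}.$$

Sum over $k<\tau$ and use $h_{t_0+d}(V_0)\le2V_0$. □

Define

$$\mathcal A_K=\Big\{\min_{k\le K}\|\nabla f(x_k)\|\ge\varepsilon\Big\},\qquad S_K=1+\Big|\log\frac{\delta_0}{\sigma\varepsilon}\Big|+\log b_K+\sum_{k<K}\pi_k.$$

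**Lemma 3.2.** *There is a constant $C_1$ such that, for all $K\ge0$ and $M>0$,*

$$\mathbb P(\mathcal A_K\cap\{S_K\le M\})\le C_1M/W_K.$$

**Proof.** We may assume that the event is nonempty. Then $M\ge1$, $|z_0|\le M$, and $\sum_{k<K}j_k\le\log b_K\le M$.

Let $\tau$ be the first $k$ for which $k=K$, or $\|\nabla f(x_k)\|<\varepsilon$, or $\sum_{i<k}\pi_i>M$. Then $\{k<\tau\}\in\mathcal F_{k-1}$ and $\sum_{k<\tau}\pi_k\le2M$, and $\tau=K$ on the event in question. All one-step inequalities below are stated for $k<\tau$, where (3.1) applies.

*Step 1 (Intermediate radii).* By (3.1), $\mathbb E(\pi_k\mid\mathcal F_{k-1})\ge pe^{-d}I_k^0$. Hence

$$\mathbb E\sum_{k<\tau}I_k^0\le CM. \tag{3.2}$$

*Step 2 (Small radii).* Take $V_k=(-z_k-\mu)_+$. If $z_k>0$, then $V_{k+1}=0$. If $z_k\le-d$, then $V_k\ge\lambda$ and $\Delta_k\ge\xi_k$. Consequently,

$$V_{k+1}\le V_k-I_k^-\xi_k+dI_k^0,$$

and Lemma 3.1 applies with $M'\le CM$.

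Let $T=\sum_{k<\tau}I_k^-$. If $p>p_0$, part (a) gives $\mathbb ET\le CM$. If $p=p_0$, we use parts (a) and (b) with a constant sequence $t_k=t\ge1$ to obtain

$$\mathbb P(T\ge t^2)\le\mathbb P\Big(\max_{k\le\tau}V_k>t\Big)+\frac1{t^2}\,\mathbb E\sum_{k<\tau}I_k^-\mathbb 1(V_k\le t)\le\frac{CM}t.$$

In this case, we also have $\sum_{k<\tau}I_k^-/w_k\le\sum_{i=1}^Ti^{-1/2}\le2\sqrt T$. Since $M\ge1$, both cases yield

$$\mathbb P\Big(\sum_{k<\tau}\frac{I_k^-}{w_k}\ge t\Big)\le\frac{CM}t\qquad\text{for all }t>0. \tag{3.3}$$

*Step 3 (Large radii).* We claim that

$$\mathbb E\sum_{k<\tau}\frac{I_k^+}{\Lambda_k}\le CM. \tag{3.4}$$

Now take $V_k=(z_k+\mu)_+$. Then

$$V_{k+1}=V_k+\Delta_k+j_k\ \text{ if }z_k>0,\qquad|V_{k+1}-V_k|\le dI_k^0+j_k\ \text{ if }z_k\le0. \tag{3.5}$$

Let $F_k=(1-Y_k)(1-E_k)$. We have $\Delta_k=\zeta_k+dY_kE_k-dF_k$, and $Y_kE_k\le\pi_k$ when $z_k>0$. With $J_k=d\pi_k+dI_k^0+j_k$, it follows that

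$$V_k+I_k^+(\zeta_k-dF_k)\ge0,\qquad V_{k+1}\le V_k+I_k^+(\zeta_k-dF_k)+J_k. \tag{3.6}$$

By (3.2), $V_0+\mathbb E\sum_{k<\tau}J_k\le CM$.

*Case $p>p_*$.* Lemma 3.1(a) gives (3.4) directly.

*Case $p=p_*$.* Apply Lemma 3.1(b) with $t_k=1+2d+\log b_k\le C\Lambda_k$. Since $t_K-t_0\le M$, the indices with $V_k\le t_k$ contribute at most $CM$ to (3.4).

The remaining indices satisfy $z_k-\log b_k>d$. The quantity $z_k-\log b_k$ has increments $\Delta_k$, and every expansion at which it is positive has price one. Thus $v_k=(z_k-\log b_k-\lambda)_+$ satisfies

$$v_{k+1}\le v_k+d\pi_k-\mu\,\mathbb 1(z_k-\log b_k>d).$$

Summing shows that there are at most $CM$ remaining indices.

*Case $p<p_*$.* The function $v\mapsto e^{-rv}$ is decreasing and $r$-Lipschitz on $[0,\infty)$. Since $F_k=1$ implies $\zeta_k=\lambda$, (3.6) gives

$$e^{-rV_{k+1}}\ge e^{-r(V_k+I_k^+\zeta_k)}+(e^{r\mu}-e^{-r\lambda})I_k^+F_ke^{-rV_k}-rJ_k.$$

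The first term on the right has conditional mean $e^{-rV_k}$. Summing and using $0<e^{-rV_k}\le1$, we obtain

$$\mathbb E\sum_{k<\tau}Q_k\le CM,\qquad\text{where }Q_k=\pi_k+I_k^+F_ke^{-rV_k}. \tag{3.7}$$

Let $\ell_k=\frac2{r+2}\log b_k$. This level is chosen so that

$$e^{-r\ell_k}=e^{2\ell_k}/b_k^2=1/\Lambda_k.$$

When $z_k>0$, the definitions of $Q_k$ and $\pi_k$ therefore imply

$$F_k\le C\Lambda_kQ_k\ \text{ if }V_k\le\ell_k+d,\qquad E_k\le C\Lambda_kQ_k\ \text{ if }V_k\ge\ell_k-d. \tag{3.8}$$

Still assuming $z_k>0$, consider $G_k=|V_k+\Delta_k-\ell_k|-|V_k-\ell_k|$.

- If $V_k<\ell_k-d$, then $G_k=-\Delta_k\le-\zeta_k+dF_k$.
- If $V_k>\ell_k+d$, then $G_k=-\mu+dE_k$.
- Otherwise, $G_k\le d\le d+\frac{d+1}{1-p}[E_k+F_k-(1-Y_k)]$, because $1-Y_k\le E_k+F_k$.

Using (3.8) and $\mathbb E\zeta_k>0$, we find in all three situations that

$$\mathbb E(G_k\mid\mathcal F_{k-1})\le-c+C\Lambda_k\,\mathbb E(Q_k\mid\mathcal F_{k-1}). \tag{3.9}$$

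Let $\Psi_k=|V_k-\ell_k|/\Lambda_k$. By (3.5) and the monotonicity of $\Lambda_k$,

$$\Psi_{k+1}\le\Psi_k+\frac{I_k^+G_k}{\Lambda_k}+J_k+(\ell_{k+1}-\ell_k)e^{-r\ell_{k+1}}.$$

The last terms sum to at most $\int_0^\infty e^{-rt}\,dt=1/r$, and $\Psi_0\le V_0+1/r$. Summing over $k<\tau$ and applying (3.7) and (3.9) proves (3.4).

*Step 4 (Combining the estimates).* If $W_K\le2$, the lemma is trivial because $M\ge1$. Otherwise, $\tau=K$ implies

$$\sum_{k<\tau}\frac{I_k^-+I_k^0+I_k^+}{w_k}\ge W_K-1\ge\frac{W_K}2.$$

One of the three corresponding sums is then at least $W_K/6$. By (3.2)–(3.4) and Markov's inequality, this has probability at most $CM/W_K$. □

The passage from Lemma 3.2 to a weighted sum uses the averaging argument familiar from Jeulin's lemma [8].

**Theorem 3.1.** *Consider Algorithm 2.1 under Assumptions 2.1–2.3 with $p\ge p_0$. For all finite $N\ge0$ and $\varepsilon\in(0,1]$,*

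$$\mathbb P\Big(\min_{k\le N}\|\nabla f(x_k)\|\ge\varepsilon\Big)\le\frac C{\varepsilon^2\Sigma_N}. \tag{3.10}$$

*If $\Sigma_\infty=\infty$, then $\liminf_k\|\nabla f(x_k)\|=0$ almost surely.*

**Proof.** Suppose that $P=\mathbb P(\mathcal A_N)>0$. For $K\le N$, apply Lemma 3.2 with $M=PW_K/(2C_1)$. Since $\mathcal A_N\subseteq\mathcal A_K$, we get $\mathbb P(\mathcal A_N\cap\{S_K>M\})\ge P/2$, and hence

$$\mathbb E[S_K\mathbb 1(\mathcal A_N)]\ge\frac{P^2W_K}{4C_1}.$$

On the other hand, (2.4) and (3.1) show that, on $\mathcal A_N$,

$$\sum_{K=0}^N\omega_KS_K\le2+\Big|\log\frac{\delta_0}{\sigma\varepsilon}\Big|+\frac{f(x_0)-\inf f}{c_0\sigma^2\varepsilon^2}\le\frac C{\varepsilon^2}.$$

As $\sum_K\omega_KW_K=\Sigma_N$, we obtain $P^2\Sigma_N\le CP/\varepsilon^2$, which is (3.10).

Now let $\Sigma_\infty=\infty$ and fix an index $k_0$. Apply the same argument, conditionally on $\mathcal F_{k_0-1}$, to the run that starts at iteration $k_0$. Its constant can be taken deterministic, because $f(x_{k_0})\le f(x_0)$ and $\theta^{k_0}\delta_0\le\delta_{k_0}\le\gamma^{k_0}\delta_0$. Its series dominates the tail of $\Sigma_\infty$ term by term, and so diverges. Thus $\mathbb P(\inf_{k\ge k_0}\|\nabla f(x_k)\|\ge\varepsilon)=0$. A union over $k_0$ and rational $\varepsilon$ completes the proof. □

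## 4 Necessity of the series condition

We now construct models that attain the rate in Theorem 3.1. The following heuristic explains the exponent $q$.

Suppose that the gradient has unit norm and the Hessian bound is $b$. An accurate model is forced to make progress only when the radius is at most of order $1/b$. An inaccurate model can expand a radius $\delta$ while decreasing $f$ by only about $\delta^2/b$. Holding the radius near $u/b$ thus costs about $u^2/b^3$ per iteration. When $p<p_*$, the radius falls back to $1/b$ with frequency about $u^{-r}$, at a cost of about $1/b$ each time. The sum $u^2/b^3+u^{-r}/b$ has minimum of order $b^{-q}$.

### Setup

We first run Algorithm 2.1 from $x_0=0$ on the linear function $x\mapsto\varepsilon e_1^{\mathsf T}x$ in $\mathbb R^2$, where $e_1=(1,0)^{\mathsf T}$ and $\varepsilon\in(0,1]$. This function will be truncated at the end. Let $\{Y_k\}$ be independent Bernoulli variables with mean $p$, and let $\{\mathcal F_k\}$ be the filtration that they generate. Define

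$$\Gamma=\frac{2(1-\eta_1)}{\eta_1},\qquad\tilde b_k=\max\Big\{\frac{b_k}\Gamma,\eta_2\Big\},\qquad z_k=\log\frac{\tilde b_k\delta_k}\varepsilon,\qquad j_k=\log\frac{\tilde b_{k+1}}{\tilde b_k}.$$

Then $z_{k+1}=z_k+\Delta_k+j_k$ with $j_k\ge0$. Moreover, $\sum_{k<K}j_k\le\log b_K$ and $\delta_k\le\Gamma\varepsilon e^{z_k}/b_k$. We also put

$$z_*=\log\max\{1,\eta_2\Gamma\},\qquad b_*=\max\{e^2,\ 2\eta_2,\ 2\eta_2^2\Gamma,\ \eta_2^2\Gamma^2\}.$$

### Construction of the models

We use three models. For each of them, $s_k$ is the exact solution of the trust-region subproblem, so (2.1) holds.

**Model A (accurate).** Take $g_k=\varepsilon e_1$ and $B_k=-b_kI$. Then $s_k=-\delta_ke_1$ and $\varrho_k=(1+b_k\delta_k/(2\varepsilon))^{-1}$. The step is accepted if and only if $b_k\delta_k\le\Gamma\varepsilon$. Hence

$$E_k=\mathbb 1(z_k\le0),\qquad b_kD_k\le\Gamma\varepsilon^2e^{z_k}\mathbb 1(z_k\le z_*). \tag{4.1}$$

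**Model R (rejected).** Take $g_k=-\varepsilon e_1$ and $B_k=0$. Then $\varrho_k=-1$, so $E_k=D_k=0$.

**Model X (expanding).** This model is used only when $b_k\ge b_*$ and $z_k\le\log b_k$, which implies $\delta_k\le\Gamma\varepsilon$. With $t=\eta_2^2\delta_k^2/(b_k\varepsilon)$, take

$$g_k=(t,\ \eta_2\delta_k)^{\mathsf T},\qquad B_k=\operatorname{diag}(1,b_k).$$

The choice of $b_*$ gives $t\le\min\{\varepsilon,\delta_k/2\}$ and $\eta_2/b_k\le1/2$. The Newton step $s_k=-(t,\eta_2\delta_k/b_k)^{\mathsf T}$ therefore lies in the trust region. Its predicted decrease is $(t^2+\varepsilon t)/2$ and its actual decrease is $\varepsilon t$, so $\varrho_k\ge1$. Since $\|g_k\|\ge\eta_2\delta_k$, we have

$$E_k=1,\qquad b_kD_k=\eta_2^2\delta_k^2\le C\varepsilon^2e^{2z_k}/b_k^2. \tag{4.2}$$

Next we choose a deterministic set $\mathcal K$ of indices. By *block $i$* we mean $\{2^i-1,\dots,2^{i+1}-2\}$, where $i\ge0$.

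- If $p_0<p\le p_*$, let $\mathcal K=\{k:b_k\ge b_*\}$.
- If $p=p_0<p_*$, let $\mathcal K$ be the union of the blocks whose first index $k$ satisfies $b_k\ge b_*$ and $\Lambda_k\ge\sqrt{k+1}$.
- In all other cases, let $\mathcal K=\emptyset$.

Set $\ell_k=\frac2{r+2}\log b_k$ if $p<p_*$, and $\ell_k=\frac12\log b_k$ otherwise. If $Y_k=1$, we use Model A. If $Y_k=0$, we use Model X when $k\in\mathcal K$ and $z_k\le\ell_k$, and Model R otherwise. The resulting increments $\Delta_k$ are listed in Table 1.

**Table 1:** The increment $\Delta_k$ in the construction.

| | $z_k\le0$ | $0<z_k\le\ell_k$ | $z_k>\ell_k$ |
|---|---|---|---|
| $k\notin\mathcal K$ | $\xi_k$ | $-\mu$ | $-\mu$ |
| $k\in\mathcal K$ | $\lambda$ | $\zeta_k$ | $-\mu$ |

Expansions occur only when $\delta_k\le\Gamma\varepsilon$, so

$$\delta_k\le\max\{\delta_0,\gamma\Gamma\varepsilon\}\qquad\text{for all }k. \tag{4.3}$$

### The expected decrease

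We first count the visits to the band $-d<z_k\le0$. Let $R_K=1+\log b_K+W_K$.

**Lemma 4.1.** *If $p\ge p_0$, then the construction satisfies $\mathbb E\sum_{k<K}I_k^0\le CR_K$ for all $K$.*

**Proof.** For $0\le k_1<k_2\le K$, let $\mathcal J=\{k_1,\dots,k_2-1\}$ and $\nu=\mathbb E\sum_{k\in\mathcal J}I_k^0$. We prove three estimates and then combine them.

*(i) If $p=p_0$ and $\mathcal J\cap\mathcal K=\emptyset$, then $\nu\le C(\sqrt{k_2-k_1}+\sum_{k\in\mathcal J}j_k)$.*

The function $\chi(z)=\log(1+e^{-z})$ is decreasing, convex, and $1$-Lipschitz, and $\chi''$ has a positive lower bound on $[-2d,d]$. Since $\mathbb E\xi_k=0$, Table 1 gives

$$\mathbb E(\chi(z_{k+1})\mid\mathcal F_{k-1})\ge\chi(z_k)+cI_k^0-j_k.$$

Writing $v_k=(-z_k)_+$, we also have $\mathbb E(v_{k+1}^2\mid\mathcal F_{k-1})\le v_k^2+d^2$. By Jensen's inequality,

$$\mathbb E(v_{k_2}\mid\mathcal F_{k_1-1})\le v_{k_1}+d\sqrt{k_2-k_1}.$$

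As $v_k\le\chi(z_k)\le v_k+1$, summing the drift inequality for $\chi$ proves (i).

*(ii) If $p<p_*$ and $\mathcal J\subseteq\mathcal K$, then $\nu\le C(1+\sum_{k\in\mathcal J}1/\Lambda_k)$.*

Use the bounded nonincreasing function $\chi(z)=e^{-r\max\{z,-d\}}$. The shifts $j_k$ can only decrease it. By Table 1, its conditional mean increment is nonpositive when $z_k\le-d$. The same is true when $0<z_k\le\ell_k$, because $\mathbb Ee^{-r\zeta_k}=1$. The increment is at most $-(1-e^{-r\lambda})$ when $I_k^0=1$, and at most $e^{r\mu}/\Lambda_k$ when $z_k>\ell_k$. Summation proves (ii).

*(iii) If $p=p_*$ and $\mathcal J\subseteq\mathcal K$, then $\nu\le C(\log b_K+\sum_{k\in\mathcal J}1/\Lambda_k)$.*

Here $\ell_k\ge1$ and $\Lambda_k\le3\ell_k$. Use the nonincreasing functions

$$\chi_k(z)=(\ell_k-\max\{z,-d\})_+^2/\ell_k.$$

They satisfy $\chi_{k+1}\le\chi_k+\ell_{k+1}-\ell_k$ and $0\le\chi_{k_1}\le C\ell_{k_1}$. The difference $\chi_k(z_k+\Delta_k)-\chi_k(z_k)$ is nonpositive when $z_k\le-d$, and at most $-\min\{\lambda,1\}$ when $I_k^0=1$. When $z_k>0$, its conditional mean is at most $d^2/\ell_k$, by Table 1 and $\mathbb E\zeta_k=0$. Summation proves (iii).

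To combine these estimates, note that $w_k\le3\Lambda_k$ for every $k\in\mathcal K$. There are four cases.

- If $p>\max\{p_0,p_*\}$, then $W_K=K+1$ and there is nothing to prove.
- If $p_0<p\le p_*$, then the indices outside $\mathcal K$ have $w_k\le C$ and contribute at most $CW_K$. The other indices form one interval, to which (ii) or (iii) applies.
- If $p=p_0\ge p_*$, then (i) gives the bound $C(\sqrt K+\log b_K)$. This suffices because $\sqrt{K+1}\le2R_K$. Indeed, either $\sqrt{K+1}<\Lambda_K\le1+\log b_K$, or $W_K\ge(K+1)/w_K\ge\sqrt{K+1}/2$.
- If $p=p_0<p_*$, we apply (i) to each block outside $\mathcal K$ and (ii) to each maximal interval in $\mathcal K$, truncating them at $K$. Every such interval, except possibly the first, follows a block outside $\mathcal K$. The total is thus at most $C(R_K+\sum_i2^{i/2})$, where $i$ runs over the blocks outside $\mathcal K$ that start before $K$. At the first index of such a block, $w_k\le C2^{i/2}$. By monotonicity, for $i\ge1$ the sum of $1/w_k$ over block $i-1$ is at least $c2^{i/2}$. Hence $\sum_i2^{i/2}\le1+CW_K$. □

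**Lemma 4.2.** *If $p\ge p_0$, then the construction satisfies $\mathbb E\sum_{k=0}^ND_k\le C\varepsilon^2(1+\Sigma_N)$ for all $N$.*

**Proof.** Consider the nondecreasing function $\phi(z)=e^{\min\{z,-\mu\}}\in(0,1]$. If $z_k>0$, then $\phi(z_{k+1})=\phi(z_k)$. If $z_k\le-d$, then $\phi(z_{k+1})\ge e^{z_k+\xi_k}$, and $\mathbb Ee^{\xi_k}>1+\mathbb E\xi_k\ge1$. Thus

$$\mathbb E(\phi(z_{k+1})\mid\mathcal F_{k-1})\ge\phi(z_k)+cI_k^-e^{z_k}-I_k^0.$$

Next choose $a>0$ with $pe^{a\mu}=2$, and consider the bounded Lipschitz function $\psi(z)=e^{-a\max\{z,-\mu\}}$. If $z_k\le-d$, then $\psi(z_k+\Delta_k)=\psi(z_k)$. If $z_k>0$, then $\Delta_k=-\mu$ with conditional probability at least $p$. Thus

$$\mathbb E(\psi(z_{k+1})\mid\mathcal F_{k-1})\ge\psi(z_k)+I_k^+e^{-az_k}-C(I_k^0+j_k).$$

Summing these two inequalities and using Lemma 4.1, we obtain

$$\mathbb E\sum_{k<K}e^{z_k}\mathbb 1(z_k\le z_*)\le CR_K.$$

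The term with $k=K$ is at most $e^{z_*}$ and may be included. By (4.1), this bounds the contribution of Model A. Whenever Model X is used, (4.2) gives

$$b_kD_k\le C\varepsilon^2e^{2\ell_k}/b_k^2\le C\varepsilon^2/\Lambda_k\le C\varepsilon^2/w_k.$$

Therefore $\sum_{k\le K}b_k\mathbb ED_k\le C\varepsilon^2R_K$. Multiply by $\omega_K$, sum over $K\le N$, and apply (2.4). □

### Non-convergence and the lower bound

**Theorem 4.1.** *Fix the parameters of Algorithm 2.1 other than $x_0$, a number $p\in(0,1]$, and a sequence $1\le b_0\le b_1\le\cdots$. For every $\varepsilon\in(0,1]$, there are a convex function $f$ on $\mathbb R^2$ and random models satisfying Assumptions 2.1–2.3, with $L=1$, $x_0=0$, and $f(x_0)-\inf f\le C$, for which the following hold when the subproblems are solved exactly.*

*(a) If $p\ge p_0$, then for all $0\le N\le\infty$,*

$$\mathbb P\big(\|\nabla f(x_k)\|=\varepsilon\text{ for all }k\le N\big)\ge1-C\varepsilon^2(1+\Sigma_N).$$

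*(b) If $p<p_0$, then $\mathbb P(\|\nabla f(x_k)\|=\varepsilon\text{ for all }k)\to1$ as $\varepsilon\to0$.*

**Proof.** Let $\bar\delta=\max\{\delta_0,\gamma\Gamma\}$ and $T=1/\varepsilon+\bar\delta$. Define $f(x)=\varphi(e_1^{\mathsf T}x)$, where

$$\varphi(0)=0,\qquad\varphi'(t)=\min\{\varepsilon,\ (t+T+\varepsilon)_+\}.$$

This function is convex, has a $1$-Lipschitz gradient, and satisfies $f(0)-\inf f\le2+\bar\delta$. It agrees with the linear function on $\{e_1^{\mathsf T}x\ge-T\}$.

Use the models constructed above as long as $e_1^{\mathsf T}x_k\ge-1/\varepsilon$, and use $g_k=\nabla f(x_k)$ and $B_k=0$ afterwards. Then $\|B_k\|\le b_k$, and $g_k$ is exact whenever $Y_k=1$. Hence Assumptions 2.2 and 2.3 hold.

By (4.3), the runs on $f$ and on the linear function coincide as long as the accumulated decrease is at most one. During that time, $\|\nabla f(x_k)\|=\varepsilon$. Part (a) now follows from Lemma 4.2 and Markov's inequality, with the case $N=\infty$ obtained as a limit.

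Part (b) uses the argument that Huang and Zhang [7] give for direct search. Since $\mathcal K=\emptyset$, the linear run has $E_k\le Y_k$. Its total decrease is therefore at most

$$\varepsilon\delta_0\sum_{k=0}^\infty\exp\Big(\sum_{i<k}\xi_i\Big).$$

This series does not depend on $\varepsilon$. It is finite almost surely by the strong law of large numbers, because $\mathbb E\xi_i<0$. □

Theorems 3.1 and 4.1, the latter with $\varepsilon$ small, give the announced characterization.

**Corollary 4.1.** *Fix $p$, $\kappa$, $\{b_k\}$, and the parameters of Algorithm 2.1 other than $x_0$. The following are equivalent.*

*(a) In every dimension, $\liminf_k\|\nabla f(x_k)\|=0$ almost surely for every starting point, objective, and sequence of models and steps satisfying Assumptions 2.1–2.3.*

*(b) $p\ge p_0$ and $\Sigma_\infty=\infty$.*

Evaluating the series for polynomial growth gives the next result.

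**Corollary 4.2.** *Let $b_k=(k+1)^\alpha$ with $\alpha\ge0$. Define $q$ by (1.3) if $p<p_*$, and let $q=1$ otherwise. Then the guarantee in Corollary 4.1(a) holds if and only if*

$$p>p_0\ \text{ and }\ \alpha\le1/q,\qquad\text{or}\qquad p=p_0\ \text{ and }\ \alpha\le\min\{1/2,\,1/q\}.$$

In particular, linear growth is admissible exactly when $p>p_0$ and $p\ge1-p_0$. No choice of $\gamma$ and $\theta$ achieves this when $p\le1/2$.

## 5 Recovering Powell's condition

Model X exploits the fact that the test $\|g_k\|\ge\eta_2\delta_k$ ignores the Hessian. This suggests the following change, which needs no a priori bound on $\|B_k\|$. A related scaling of the radius by the Hessian norm is used in [4] for exact gradients.

**Algorithm 5.1** (Trust region with a scaled expansion test). Proceed as in Algorithm 2.1, but in Step 4 replace $\|g_k\|\ge\eta_2\delta_k$ with

$$\|g_k\|\ge\eta_2\beta_k\delta_k,\qquad\text{where }\beta_k=\max\{1,\|B_0\|,\dots,\|B_k\|\}.$$

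Lemma 2.1 remains valid with $\beta=\beta_k$, since part (a) already establishes the new test, and the new test implies the old one. Define

$$u_k=\min_{0\le i\le k}\ \frac1{\beta_i}\prod_{l=i}^{k-1}\gamma^{y_l}\theta^{1-y_l}.$$

Equivalently, $u_0=1/\beta_0$ and $u_{k+1}=\min\{\gamma^{y_k}\theta^{1-y_k}u_k,\ 1/\beta_{k+1}\}$.

The series $\sum_ku_k$ generalizes both series in the introduction. If all models are accurate, then $u_k=1/\beta_k$. If $\beta_k\le\bar\beta$ for all $k$ and $h_k$ is the $k$th term of $H$, then

$$\frac{h_k}{\bar\beta\max_{i\le k}h_i}\le u_k\le h_k.$$

Considering bounded and unbounded $\{h_k\}$ separately, we see that $\sum_ku_k=\infty$ is then equivalent to $H=\infty$.

**Theorem 5.1.** *Consider any realization of Algorithm 5.1 under Assumption 2.1. If $\varepsilon\in(0,1]$ and $\|\nabla f(x_k)\|\ge\varepsilon$ for all $k\le N$, then $\sum_{k\le N}u_k\le C\varepsilon^{-2}$. If $\sum_ku_k=\infty$, then $\liminf_k\|\nabla f(x_k)\|=0$.*

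**Proof.** Let $z_k=\log(\beta_k\delta_k/(\sigma\varepsilon))$ and $c_1=\min\{\delta_0,\theta\sigma\}$. We first show by induction that $\delta_k\ge c_1\varepsilon u_k$ for $k\le N$. This is clear for $k=0$. If $z_k>0$, then $\delta_{k+1}\ge\theta\sigma\varepsilon/\beta_k\ge c_1\varepsilon u_{k+1}$. If $z_k\le0$, then Lemma 2.1(a) gives $\delta_{k+1}\ge\gamma^{y_k}\theta^{1-y_k}\delta_k$, and the induction continues.

By Lemma 2.1(a) and (c), an accurate iteration with $z_k\le0$ thus has $D_k\ge c_0c_1\varepsilon^2u_k$. Hence

$$\sum_{k\le N}y_ku_k\mathbb 1(z_k\le0)\le C\varepsilon^{-2}. \tag{5.1}$$

For the larger radii, we use a weighted form of Powell's comparison between expansions and contractions [10]. By (2.1) and the new test, an expansion with $z_k>-d$ has $D_k\ge c\beta_k\delta_k^2\ge c\varepsilon^2/\beta_k$. With $V_k=(z_k+\mu)_+$, we have

$$V_{k+1}\le\big[V_k-\mu I_k^++dE_k\mathbb 1(z_k>-d)\big]+\log(\beta_{k+1}/\beta_k).$$

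The bracket is nonnegative, so

$$\frac{V_{k+1}}{\beta_{k+1}}\le\frac{V_k}{\beta_k}-\frac{\mu I_k^+}{\beta_k}+\frac{CD_k}{\varepsilon^2}+\frac{\log(\beta_{k+1}/\beta_k)}{\beta_{k+1}}.$$

The last terms sum to at most one, as in (2.4), and $V_0/\beta_0\le\mu+1+|\log(\delta_0/(\sigma\varepsilon))|$. Therefore $\sum_{k\le N}I_k^+/\beta_k\le C\varepsilon^{-2}$.

Together with (5.1) and $u_k\le1/\beta_k$, this gives $\sum_{k\le N}y_ku_k\le C\varepsilon^{-2}$. We finish with the geometric-series step of [6, Theorem 2.1]. Since $u_{k+1}\le\theta u_k+\gamma y_ku_k$,

$$(1-\theta)\sum_{k\le N}u_k\le1+\gamma\sum_{k\le N}y_ku_k\le C\varepsilon^{-2}.$$

If $\|\nabla f(x_k)\|\ge\varepsilon$ for all $k\ge k_0$, the same argument started at $k_0$, with $c_1=\min\{\delta_{k_0},\theta\sigma\}$, gives $\sum_{k\ge k_0}u_k<\infty$. This proves the last claim. □

**Corollary 5.1.** *Consider Algorithm 5.1 under Assumptions 2.1 and 2.3 with $p>p_0$. Then $\liminf_k\|\nabla f(x_k)\|=0$ almost surely on the event $\{\sum_k1/\beta_k=\infty\}$.*

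**Proof.** Take $Y_k$ as in (2.3) and let $Z_k=\sum_{i<k}\xi_i$. Call $k$ a record if $Z_k=\max_{i\le k}Z_i$. At a record, every product in the definition of $u_k$ is at least one, so $u_k=1/\beta_k$.

The running maximum of $Z_k$ increases by at most $\lambda$ at each record. Thus there are at least $1+(Z_K)_+/\lambda$ records in $\{0,\dots,K\}$. Since $Z_K/K\to d(p-p_0)>0$ almost surely, this number is at least $c'(K+1)$ for all $K$, with a random constant $c'>0$. The identity in (2.4), applied pathwise with $\beta_k$ in place of $b_k$, yields

$$\sum_{k\le N}u_k\ge c'\sum_{k\le N}\frac1{\beta_k}\qquad\text{for all }N.$$

Theorem 5.1 now applies. □

## 6 Relation to earlier results and open questions

For $p=1$ and $b_k=(k+1)^\alpha$ with $\alpha<1$, Theorems 3.1 and 4.1 give an iteration count of order $\varepsilon^{-2/(1-\alpha)}$. This is the order found for polynomial Hessian growth in [4, 9]. Our results show that, at any fixed confidence level, it persists for all $p>\max\{p_0,p_*\}$. For $p_0<p<p_*$ and $q\alpha<1$, it becomes $\varepsilon^{-2/(1-q\alpha)}$.

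For constant $b_k$ and $p>p_0$, we recover the order $\varepsilon^{-2}$ of [5], although the probability tail obtained there is exponential and hence stronger than (3.10). At $p=p_0$, convergence is known [1, 5, 6], but the rate in [5] does not apply. In this case, $\Sigma_N$ is of order $\sqrt N$, so the worst-case iteration count at any fixed confidence level is of order $\varepsilon^{-4}$. The lower bound holds within the classical assumptions, because Model A is fully linear with fixed constants when $b_k$ is constant.

Unbounded Hessians are also allowed in the stochastic method of Rinaldi, Vicente, and Zeffiro [11], which uses a different acceptance test and bounds the Hessian in terms of the radius. Huang and Zhang [7] study non-convergence of direct search below $p_0$, and in [6, Section 5] they ask for a trust-region counterpart. Theorem 4.1 gives one in the worst-case sense. It also shows that growing Hessians cause failure in a range where $H=\infty$ almost surely.

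We leave three questions open. First, the matrices in Section 4 are chosen adversarially, and we do not know whether a particular quasi-Newton or interpolation update can reproduce their effect. Second, Model X uses two dimensions, and the exact condition may differ for $n=1$. Third, we have studied only the lower limit of the gradient norms, and the growth condition under which the whole sequence tends to zero remains to be determined.

## 7 Conclusion

For Algorithm 2.1 with probabilistically accurate gradients and a deterministic nondecreasing bound on the model Hessians, subsequential convergence is guaranteed almost surely if and only if $p\ge p_0$ and $\Sigma_\infty=\infty$. The partial sums of this series determine the worst-case rate in probability. The series coincides with Powell's when $p>\max\{p_0,1-p_0\}$ and imposes a stronger restriction otherwise. Scaling the expansion test by the largest Hessian norm seen so far makes Powell's condition sufficient throughout the range $p>p_0$.
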